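# Learning Mealy machines with an adaptive timer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce Mealy machines with an adaptive timer (MMATs). An MMAT computes the value of its single timer from any number of hidden real-valued registers, which change at constant rates and undergo affine updates. Its timeouts may be silent. We prove that MMATs can be learned exactly in polynomial time from timed membership and equivalence queries with exact timing, under three conditions: no two silent timeouts are consecutive, the observable behavior is deterministic, and the timer is started with positive values. The class contains Jacobson's round-trip estimator for TCP with exponential back-off, without clamping. If pseudorandom functions exist in NC¹, then polynomial-time learning with efficiently evaluable hypotheses is impossible once any one of the three conditions is dropped. It is then also impossible for Mealy machines with two timers whose values are constants written in binary.

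## 1. Introduction

Active automata learning [2] infers a model of a system from experiments with it. Network protocols are among its main applications, and their timers are a long-standing obstacle. When models of TCP implementations were learned in [3], for instance, retransmissions had to be filtered out.

Much work has since gone into learning timed automata. There are algorithms for event-recording automata [7], for deterministic one-clock automata [8,9], and for deterministic automata with several clocks [10,11]. Vaandrager, Ebrahimi and Bloem [1] argued that timers suit learning better than clocks, and gave a polynomial algorithm for Mealy machines with a single timer (MM1Ts). Kogel et al. [12] allow several timers of a restricted form. Bruyère et al. [13] learn race-avoiding machines with any number of timers. Their bound is factorial in the number of timers, and polynomial in the size of an equivalent machine in which every path is feasible. That machine is obtained by a zone construction and may be much larger than the original.

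In all these models, time bounds come from a finite set of constants. The retransmission timer of TCP does not work this way. A sender measures round-trip times, maintains running averages of these times and of their deviation, and computes its timeout from both [4]. After a retransmission it doubles the timeout [5,6]. The timeout thus takes infinitely many values and depends on the timing of the whole history, through variables that an observer never sees.

Existing methods for hybrid systems do not fill this gap. Those of [14,15] construct approximate models from recorded trajectories. Kundu and Prabhakar [16] learn discrete-time switched linear systems exactly, but their learner sets and observes the entire continuous state, and all matrices must have full rank.

In this paper, we show that computed timeouts can be learned from the timing of inputs and outputs alone. We extend MM1Ts with hidden registers and silent timeouts. Theorem 1 gives a polynomial-time learner for machines that are observably deterministic, start their timer with positive values, and have no two consecutive silent timeouts. The number of registers is unbounded and unknown, there is no rank condition on the updates, and all constants are written in binary. As in [1], timing is exact. To our knowledge, this is the first exact learning algorithm for state machines whose timeouts depend on measured delays.

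We also locate the limits of this result. Under a standard cryptographic assumption, none of the three conditions can be omitted. Under the same assumption, two timers with binary constants and no registers already rule out polynomial-time learning (Theorem 2). The extension to several timers proposed in [1] therefore cannot be polynomial in the size of the machine.

Our algorithm is a reduction to the learning of weighted automata [17]. It keeps the adaptor architecture of [1], and the idea of shifting an input to see how a timeout moves. The link between affine registers and weighted automata is well known [18], as is the use of symbolic perturbation [19]. Locating a hidden threshold by a change of slope is familiar from the extraction of neural networks [20]. The new difficulty is that the learner cannot see on which side of a silent timeout an input falls, while the position of that timeout depends on all earlier such choices.

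Our lower bounds follow the cryptographic approach of [23,24]. The one for two timers uses a subset-sum encoding like that of [22] for two clocks. Verwer et al. [21] proved a separation between one and two clocks in a different setting, identification from given data.

## 2. Mealy machines with an adaptive timer

All affine maps below have rational coefficients. The *size* of a machine is the number of bits in its description. We write $\epsilon$ for the empty word.

**Definition 1.** A *Mealy machine with an adaptive timer (MMAT)* with $d$ registers is a tuple $\mathcal M=(I,O,Q,q_0,\delta,\lambda,v_0,\rho,U,\tau)$, where

- $I$ consists of $\mathsf{timeout}$ and a finite nonempty set $I^\circ$ of *proper inputs*;
- $O\subseteq\mathbb N$ is a finite set of outputs, with $0\in O$ standing for the absence of output;
- $Q$ is a finite set of states, partitioned into $Q_{on}$ and $Q_{off}$, with $q_0\in Q_{off}$;
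- the successor $\delta(q,i)\in Q$ and the output $\lambda(q,i)\in O$ are defined iff $q\in Q_{on}$ or $i\in I^\circ$;
- $v_0\in\mathbb Q^d$ gives the initial register values, and $\rho(q)\in\mathbb Q^d$ their *rates* in state $q$;
- every transition has an affine *update* $U_{q,i}:\mathbb R^d\to\mathbb R^d$;
- some transitions into $Q_{on}$ have an affine function $\tau_{q,i}:\mathbb R^d\to\mathbb R$, and are said to *start* the timer.

A transition into $Q_{on}$ must start the timer if it is a timeout or comes from $Q_{off}$. Transitions into $Q_{on}$ that do not start the timer *keep* it. If $\lambda(q,\mathsf{timeout})=0$, then both $q$ and its timeout are called *silent*.

**Timed semantics.** A *configuration* is a triple $c=(q,v,\theta)$ with $v\in\mathbb R^d$ and timer value $\theta=\theta(c)\ge0$. By convention $\theta=0$ if $q\in Q_{off}$. A *run* starts in $c_0=(q_0,v_0,0)$ and consists of finitely many delays and transitions.

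- A delay $t\ge0$ adds $t\rho(q)$ to $v$. If $q\in Q_{on}$, it requires $t\le\theta$ and subtracts $t$ from $\theta$.
- A transition $i$ leads to state $\delta(q,i)$ with registers $U_{q,i}(v)$. If it starts the timer, the new timer value is $\max(0,\tau_{q,i}(v))$. A timeout requires $\theta=0$.

An *event* is a transition other than a silent timeout. The *timed word* of a run lists a triple $(t,i,o)$ for each event, where $t$ is the time since the previous event, or since the start. Omitting the outputs gives the *history* of the run. A configuration is *reached by* a history if it is entered by the last event of a run with that history. The empty history reaches $c_0$.

The *deadline* $T(c)$ is the time from $c$ until the next event if no proper input is given. It is $\infty$ if there is no such event.

A proper input may race with a silent timeout, and runs allow both orders. The language $\mathcal L(\mathcal M)$ consists of the timed words of those runs in which the silent timeout always goes first. Two machines are *equivalent* if they have the same language. By condition (A2) below, the choice of order is immaterial for the machines that we learn.

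A run is *open* if every proper input occurs strictly after the previous event (or the start), and strictly before the deadline in force at that event. An open run may contain races with silent timeouts.

**Definition 2.** An MMAT is *admissible* if it satisfies the following conditions.

- **(A1) Isolation.** If $q$ is silent, then $\delta(q,\mathsf{timeout})$ is not.
- **(A2) Determinacy.** Runs with the same history have the same outputs, and configurations reached by the same history have the same deadline.
- **(A3) Positivity.** Whenever an open run starts the timer, $\tau_{q,i}(v)>0$.

Every MM1T of [1] is an admissible MMAT with no registers and no silent states.

**Example 1.** We model a stop-and-wait sender with Jacobson's estimator [4] and Karn's back-off rule [5]. Its proper inputs are *in* and *ack*, and its states are *idle* (initial, timer off), *early*, *late* and *retry*. The registers are $srtt$, $var$, $rto$, $rtt$ and $err$, with initial values $1,\frac12,3,0,0$. Register $rtt$ has rate 1. Register $err$ has rate $-1$ in *early* and $+1$ in *late*. All other rates are 0. The assignments in each row below are executed from left to right.

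| Source | Input / output | Target | Assignments | Timer |
|---|---|---|---|---|
| *idle* | *in* / *send* | *early* | $rtt:=0$, $err:=srtt$ | $srtt$ |
| *early* | silent timeout | *late* | | $rto-srtt$ |
| *early*, *late* | *ack* / 0 | *idle* | $srtt:=\frac78srtt+\frac18rtt$, $var:=\frac34var+\frac14err$, $rto:=srtt+4\,var$ | off |
| *late*, *retry* | timeout / *send* | *retry* | $rto:=2\,rto$ | new $rto$ |
| *retry* | *ack* / 0 | *idle* | | off |

All other inputs are ignored. The silent timeout ensures that $err=|rtt-srtt|$ when an acknowledgment arrives in *early* or *late*.

Condition (A1) is clear. Condition (A2) holds because the silent timeout commutes with ignored inputs and does not change the effect of *ack*. Condition (A3) follows from the invariants $0<srtt<rto$ and $var>0$. No timed automaton without silent transitions has this language, since it cannot distinguish two delays that exceed its largest constant.

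Call a run *generic* if every proper input comes a positive time after the previous transition (or the start), and finds the timer off or positive. A generic run is open and has no races.

**Lemma 1.** *In an admissible MMAT, $\tau_{q,i}(v)\ge0$ whenever any run starts the timer.*

**Proof.** We show by induction that every run is a limit of generic runs with the same transitions. After each transition of a generic run the timer is off or positive, by (A3). If the next transition is a timeout, the approximating runs wait for it. If it is a proper input, they can use delays that are positive, smaller than their timer values if the timer is on, and convergent to the given delay. The resulting configurations converge by continuity. The lemma now follows from (A3) by taking limits. □

## 3. Learning MMATs

### 3.1. A MAT framework for MMATs

The learner knows $I$ and interacts with a minimally adequate teacher (MAT) for an unknown machine $\mathcal M$, as in [1].

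In a *timed membership query*, the learner gives a finite schedule of proper inputs, a final waiting time, and a number $k$. The teacher returns the first $k$ events of a timed word that $\mathcal M$ produces during this experiment, or all events if there are fewer. The bound $k$ lets the learner stop an experiment early. We need it because an adaptive timer may expire infinitely often in bounded time.

In a *timed equivalence query*, the learner submits an MMAT $\mathcal H$. The teacher confirms that it is equivalent to $\mathcal M$, or returns an arbitrary timed word that belongs to exactly one of the two languages. Delays in queries and answers are rational numbers written in binary.

**Theorem 1.** *There is a deterministic algorithm that, given a teacher for an admissible MMAT $\mathcal M$, returns an equivalent MMAT. Its running time is polynomial in the size of $\mathcal M$ and the bit size $m$ of the largest counterexample. Its membership queries contain no races.*

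The machine returned need not itself satisfy (A2) and (A3).

For the rest of Section 3, fix an admissible $\mathcal M$ with $n$ states and $d$ registers. Until the last paragraph of Section 3.5 we assume that the learner knows an upper bound $s$ on its size.

### 3.2. From MMATs to weighted automata

A *weighted automaton* of dimension $r$ over an alphabet $\Sigma$ consists of a row vector $\alpha\in\mathbb Q^r$, a morphism $\mu:\Sigma^*\to\mathbb Q^{r\times r}$, and a column vector $\beta\in\mathbb Q^r$. It computes the function $z\mapsto\alpha\mu(z)\beta$.

The learner does not know when a silent timeout occurs. However, an input given very early precedes it, and an input given just before the deadline follows it. We describe $\mathcal M$ by its response to inputs of these two kinds.

We first drop all sign conditions from the semantics. A *formal configuration* may have a negative timer value. We write $c+t$ for a delay by any $t\in\mathbb R$, and $c\cdot i$ for a transition that uses $\tau_{q,i}(v)$ without the maximum. For $c=(q,v,\theta)$, put
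$$
\bar c=\begin{cases}\big((c+\theta)\cdot\mathsf{timeout}\big)+(-\theta)&\text{if $q$ is silent,}\\ c&\text{otherwise.}\end{cases}
$$
So $\bar c$ is the result of taking the silent timeout and then turning time back. Let $\bar q$ be its state and $D(c)$ its timer value. Suppose that $c$ occurs in a run. By (A1) and Lemma 1, $T(c)=D(c)$ if $\bar q\in Q_{on}$. Otherwise $T(c)=\infty$ and $D(c)=0$.

Let $\Gamma$ contain a letter $\mathsf{to}$ and, for each $i\in I^\circ$, an *early* letter $e_i$ and a *late* letter $\ell_i$. For an *offset* $y\in\mathbb R$, define
$$
c[e_i,y]=(c+y)\cdot i,\qquad c[\ell_i,y]=(\bar c+D(c)+y)\cdot i,\qquad c[\mathsf{to},y]=(\bar c+D(c))\cdot\mathsf{timeout}.
$$
If $\bar q\in Q_{off}$, then $c[\mathsf{to},y]$ is an absorbing element $\bot$ instead. An actual input $i$ after delay $t$ leads to $c[e_i,t]$ if no silent timeout precedes it, and to $c[\ell_i,t-D(c)]$ otherwise. The two expressions coincide if $q$ is not silent.

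Put $\mathit{out}_i(q)=\lambda(q,i)$ for $i\in I^\circ$. Put $\mathit{out}_{\mathsf{timeout}}(q)=\lambda(\bar q,\mathsf{timeout})$ if $\bar q\in Q_{on}$, and $0$ otherwise. By (A1), this last value is nonzero iff $\bar q\in Q_{on}$. At $\bot$, both $D$ and $\mathit{out}$ are 0.

For fixed $q$ and $a\in\Gamma$, the state of $c[a,y]$ is fixed, and its other components are affine in $(v,\theta,y)$. This justifies the next definition.

**Definition 3.** Let $\Sigma=\Gamma\cup\{\dot a\mid a\in\Gamma\}\cup\{?i\mid i\in I\}$. For $z=a_1\cdots a_k\in\Gamma^*$, let $z^{(j)}$ be $z$ with $a_j$ replaced by $\dot a_j$. We call $z$ a *value probe*, $z^{(j)}$ a *slope probe*, and $z\,?i$ an *output probe*. The function $f_c:\Sigma^*\to\mathbb R$ is defined on value and slope probes by
$$
D\big(c[a_1,y_1]\cdots[a_k,y_k]\big)=f_c(z)+\sum_{j=1}^k y_j\,f_c(z^{(j)}).\tag{1}
$$
On $z\,?i$ it equals $\mathit{out}_i$ of the state to which $z$ leads. On words that are not probes it is 0. We write $f=f_{\mathcal M}=f_{c_0}$.

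If $z\notin\Gamma^*$, then $f_c(z)$ depends only on the state $q$ of $c$, and we also write $f_q(z)$. For all $a\in\Gamma$ and $z\in\Sigma^*$, the definition gives
$$
f_{c[a,y]}(z)=f_c(az)+y\,f_c(\dot az).\tag{2}
$$

**Lemma 2.** *The function $f$ is computed by a weighted automaton of dimension $n(d+2)+1$.*

**Proof.** Use one block of $d+2$ coordinates per state. Represent $(q,v,\theta)$ by $(v,\theta,1)$ in block $q$ and zeros elsewhere, and represent $\bot$ by zero. The map $c\mapsto c[a,y]$ is then multiplication by a matrix of the form $\mu(a)+y\mu(\dot a)$.

The matrix $\mu(\dot a)$ reads only the last coordinate of each block, and writes zero to all such coordinates. Let $\mu(?i)$ send the last coordinate of block $q$, multiplied by $\mathit{out}_i(q)$, to one extra coordinate, and let all letters annihilate that coordinate. Let $\beta$ compute $D$ on each block and the identity on the extra coordinate. This automaton gives the required values on probes and 0 on all other words. □

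For $c$ in state $q$, $i\in I^\circ$ and $z\in\Gamma^*$, define
$$
\kappa_q(i,z)=f_q(\dot\ell_iz)-f_q(\dot e_iz),\qquad
\Lambda_c(i,z)=f_c(e_iz)-f_c(\ell_iz)+f_c(\epsilon)\,f_q(\dot\ell_iz).
$$
We call $\kappa_q(i,z)$ a *kink*. It is the change in the slope of a later deadline as input $i$ moves across the silent timeout. A nonzero kink reveals the position of that timeout.

**Lemma 3.**

1. *If $c$ and $c'$ are reached by the same history, then $f_c$ and $f_{c'}$ agree on value probes and output probes.*
2. *If $q$ is not silent, then $\kappa_q=0$. For every configuration $c$ in state $q$ that occurs in a run,*
$$
\Lambda_c(i,z)=\kappa_q(i,z)\,\theta(c).\tag{3}
$$

**Proof.** For (1), use induction on the length of the probe. For $\epsilon$ and $?i$ the claim follows from (A2). Consider a probe $az$ with $a\in\Gamma$, and let $T=T(c)=T(c')$.

If $a$ is early or $T<\infty$, then $c[a,0]$ and $c'[a,0]$ are reached by a common history, whose last delay is $0$ or $T$. The induction hypothesis and equation (2) apply. If $T=\infty$ and $a=\mathsf{to}$, both successors are $\bot$. If $T=\infty$ and $a$ is late, then $c[a,y]$ and $c'[a,y]$ are reached by a common history for all large $y$. The two affine functions of $y$ given by equation (2) agree for large $y$, and hence at $y=0$.

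For (2), consider the equation
$$
f_c(e_iz)+t\,f_q(\dot e_iz)=f_c(\ell_iz)+(t-D(c))\,f_q(\dot\ell_iz).
$$
If $q$ is not silent, it holds for all $t$, so $\kappa_q(i,z)=\Lambda_c(i,z)=0$. If $q$ is silent, it holds for $t=\theta(c)$ by part (1), applied to the two orders of the race. Since $D(c)=f_c(\epsilon)$, this is (3). □

In Example 1, the kink $\kappa_{early}(ack,e_{in})$ equals 2, and the corresponding value of $\Lambda$ on entering *early* is $2\,srtt$.

### 3.3. Using a weighted automata learner to build an MMAT learner

We use the following result of Beimel et al. [17]. A function $\Sigma^*\to\mathbb Q$ computed by a weighted automaton of dimension $R$ can be learned deterministically from queries for its values and $O(R)$ equivalence queries. The hypotheses are weighted automata of dimension $O(R)$. The number and length of the value queries, and the number of arithmetic operations, are polynomial in $|\Sigma|$, $R$ and the length of the longest counterexample.

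The entries of these hypotheses solve linear systems whose coefficients are answers to queries. As $f(z)$ has a number of bits polynomial in $s$ and $|z|$, the bit complexity is polynomial when the target is $f$.

We place an adaptor between this algorithm and the teacher. It has two tasks. It must evaluate $f$ by timed experiments. Given a weighted automaton, it must also either find a word on which that automaton differs from $f$, or produce an MMAT that the teacher accepts.

### 3.4. Implementing membership queries

Let $\eta$ be a small positive parameter. We use delays that are Laurent polynomials in $\eta$. Statements about them, including inequalities, are understood to hold for all sufficiently small $\eta>0$.

A configuration is *regular* if its timer is off or positive, and it ends an open run in which no time passes after the last event (or after the start, if there is no event).

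Let $c$ be regular, with entries that are polynomials in $\eta$ of degree at most $g$. The *experiment* for $z=a_1\cdots a_k\in\Gamma^*$ continues from $c$. At step $j$, with current deadline $T$, it acts as follows.

| Letter $a_j$ | Action | Offset $y_j$ |
|---|---|---|
| $e_i$ | give $i$ after delay $\eta^{g+j}$ | $\eta^{g+j}$ |
| $\ell_i$, $T<\infty$ | give $i$ after delay $T-\eta^{g+j}$ | $-\eta^{g+j}$ |
| $\ell_i$, $T=\infty$ | give $i$ after delay $\eta^{-j}$ | $\eta^{-j}$ |
| $\mathsf{to}$ | wait for the next event, or stop if $T=\infty$ | $0$ |

**Lemma 4.** *The experiment has no races. Its deadlines determine $f_c(z)$ and all $f_c(z^{(j)})$, and one further event determines $f_c(z\,?i)$. Consequently, regular configurations whose runs have the same history have the same function $f_c$.*

**Proof.** We claim that before step $j$ the machine is in $c[a_1,y_1]\cdots[a_{j-1},y_{j-1}]$, that this configuration is regular, and that its entries have exponents between $1-j$ and $g+j-1$.

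Assume this for $j$. If the timer is on, its value $\theta$ is positive, so the bounds on the exponents give $\eta^{g+j}<\theta<\eta^{-j}$. If the state is silent and $T<\infty$, then $T-\theta>0$ by (A3), and so $T-\theta>\eta^{g+j}$. Hence an early input strictly precedes any silent timeout, and a late input strictly follows it. Both lie strictly between $0$ and $T$. By (A3), the claim holds for $j+1$.

If the experiment stops, all the values sought are 0. Otherwise its final deadline gives the left side of (1). On the right side, $f_c(z)$ has exponents in $[0,g]$, and the slopes are constants. The nonzero offsets have distinct exponents outside $[0,g]$, and the slope at a letter $\mathsf{to}$ is 0. So each term can be read off. An output probe is answered by one more early input, or by waiting.

Finally, the experiment depends only on $z$, $g$ and the observed deadlines. The last assertion therefore follows from (A2). □

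To process counterexamples, the adaptor must evaluate $f_c$ for configurations other than $c_0$. A *symbolic history* is the history of a generic run in which the $j$-th event, if it is a proper input, has delay $\xi\pm\eta^j$. Here $\xi$ is 0, the current timer value, the current deadline, or a delay from the current counterexample. After $g$ events, the configuration is regular and has polynomial entries of degree at most $g$.

**Lemma 5.** *Let $c$ be reached by a given symbolic history with $g$ events. Then $f_c(z)\in\mathbb Q[\eta]$ can be computed with at most $|z|+1$ race-free timed membership queries, in time polynomial in $s$, $m$, $g$ and $|z|$.*

**Proof.** If $z$ is not a probe, the value is 0. Otherwise the adaptor performs the experiment one step at a time, using one query for each deadline and one for a final output. We must show that a rational number can replace $\eta$.

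Consider a query that replays $k$ events. Its run has $O(k+1)$ delays and transitions, each of which applies an affine map with coefficients from $\mathcal M$. Let $E$ be the product of the denominators in $\mathcal M$, and $\Delta$ the product of those in the counterexample. By induction along the run, all coefficients of all delays, registers, timer values and deadlines have denominators dividing $\Delta E^{O(k+1)}$ and absolute values at most $2^{O(s(k+1)+m)}$. So the adaptor can compute a bound $G=2^{O(s(k+1)+m)}$ on their numerators and denominators.

Put $\eta_0=1/(8G^3)$. In any of these Laurent polynomials, the terms with exponent above $j$ contribute at most
$$
2G\eta_0^{j+1}=\eta_0^j/(4G^2)
$$
in absolute value at $\eta_0$. Distinct fractions with denominators at most $G$ differ by at least $1/G^2$. This has two consequences.

First, substituting $\eta_0$ preserves all signs, so the concrete run is the intended generic run. Second, the coefficients of a deadline can be recovered from its value by continued fractions, in increasing order of exponent.

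A final waiting time $\eta_0^{-k-1}$ exceeds every finite deadline that can occur. Asking for $k+1$ events therefore reveals the deadline, or shows that it is infinite. □

### 3.5. Implementing equivalence queries

Equation (3) locates a silent timeout only if some kink is nonzero. The next lemma shows that every silent timeout that affects a probe has such a kink, and that the kink can be found efficiently.

**Lemma 6.** *Let $c$ be regular, with state $q$. Let $i\in I^\circ$, let $z$ be a probe, and suppose that*
$$
f_{c[e_i,t]}(z)\ne f_{c[\ell_i,t-D(c)]}(z)\tag{4}
$$
*for some $t$. Then $\kappa_q(i,z')\neq0$ for some $z'\in\Gamma^*$ with $|z'|\le|z|$. Such a $z'$ can be found from $O(|z|)$ values of $f_q$ on slope probes of length at most $|z|+1$.*

**Proof.** We use induction on $|z|$. By (4), $q$ is silent. Let $\theta=\theta(c)$. Regularity and (A3) give $0<\theta<T(c)$.

If $z$ is a value probe, the two sides of (4) differ by $\kappa_q(i,z)(t-\theta)$, by (2) and (3). So $z'=z$ works. If $z$ is an output probe, both sides are independent of $t$ and agree at $t=\theta$ by Lemma 3, a contradiction.

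Now let $z$ be a slope probe. With $p=\delta(q,i)$ and $p'=\delta(\bar q,i)$, inequality (4) reads $f_p(z)\ne f_{p'}(z)$.

*Step 1: the silent timeout is still pending in $p$.* Let $c_1=c[e_i,\theta]$ and $c_2=c[\ell_i,\theta-D(c)]$ be the two results of the race. They end open runs with the same history, and $c_2$ is regular. By Lemma 4, $c_1$ is not regular. In view of (A3), the transition from $q$ to $p$ must keep the timer, whose value in $c_1$ is 0.

Since $T(c_1)=T(c_2)>0$, the state $p$ is silent. So $\bar c_1=c_1\cdot\mathsf{timeout}$ is regular, and Lemma 4 gives
$$
f_{\bar p}=f_{p'}\quad\text{on slope probes.}\tag{5}
$$
In particular, $f_p(z)\neq f_{\bar p}(z)$.

*Step 2: a kink in $p$.* By (A1), $\bar p$ is not silent. Hence $c_1[a,y]=\bar c_1[a,y]$ unless $a$ is early. It follows that $z=\dot e_jz_1$ or $z=e_jz_1$ for some $j\in I^\circ$.

In the first case,
$$
f_p(\dot e_jz_1)\ne f_{\bar p}(\dot e_jz_1)=f_{\bar p}(\dot\ell_jz_1)=f_p(\dot\ell_jz_1),
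$$
and we put $z_2=z_1$. In the second case, $f_{\delta(p,j)}(z_1)\ne f_{\delta(\bar p,j)}(z_1)$. We apply the induction hypothesis to the regular configuration $c[e_i,\theta/2]$, the input $j$ and the probe $z_1$, and call the result $z_2$. The values that this requires are available, since $f_p(u)=f_q(e_iu)$ for slope probes $u$.

In both cases, $\kappa_p(j,z_2)\ne0$ and $|z_2|<|z|$.

*Step 3: a kink in $q$.* By (5), $\kappa_{p'}(j,z_2)=0$ and $f_{p'}(\dot\ell_jz_2)=f_p(\dot\ell_jz_2)$. Call the latter number $\sigma$. Let $c(t)$ be the result of giving input $i$ after delay $t\neq\theta$ from $c$. Applying (3) to $c(t)$ yields
$$
f_{c(t)}(e_jz_2)-f_{c(t)}(\ell_jz_2)+\sigma f_{c(t)}(\epsilon)=
\begin{cases}\kappa_p(j,z_2)\,(\theta-t)&\text{if }0<t<\theta,\\ 0&\text{if }\theta<t<T(c).\end{cases}
$$
Subtracting the slope on the first interval from the slope on the second gives
$$
\kappa_q(i,e_jz_2)-\kappa_q(i,\ell_jz_2)+\sigma\,\kappa_q(i,\epsilon)=\kappa_p(j,z_2)\ne0 .
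$$
So one of $e_jz_2$, $\ell_jz_2$ and $\epsilon$ can serve as $z'$. Six further values of $f_q$ decide which. □

**From a weighted automaton back to an MMAT.** Suppose that the weighted automata learner proposes $(\alpha,\mu,\beta)$, of dimension $r$, computing a function $h$.

For $u,u'\in\Gamma^*$, write $u\sim u'$ if $h(uz)=h(u'z)$ for all $z\in\Sigma^*\setminus\Gamma^*$. This is a right congruence. By the usual saturation procedure, the adaptor finds a set $Z\subseteq\Sigma^*\setminus\Gamma^*$ of at most $r$ words, of length at most $2r$, whose vectors $\mu(z)\beta$ span those of all such words. It suffices to test $\sim$ on $Z$.

The adaptor enumerates the classes breadth-first. Suppose that it finds $s+2$ inequivalent words. Two of them lead to the same element of $Q\cup\{\bot\}$, so no $z\in Z$ separates them under $f$. Comparing $h$ with $f$ on these $s+2$ words, extended by the words of $Z$, then yields a counterexample.

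Otherwise there are at most $s+1$ classes. Each class $\pi$ has a representative $u_\pi$ of length at most $s$, and the class $\pi_0$ of $\epsilon$ is represented by $\epsilon$. For a pair $\gamma=(\pi,x)$, where $x$ is a row vector, define
$$
\gamma[a,y]=\big(\pi a,\ x\mu(a)+y\,\alpha\mu(u_\pi\dot a)\big),
$$
where $\pi a$ is the class of $u_\pi a$. Let $h_\gamma(z)$ be $x\mu(z)\beta$ on value probes, $h(u_\pi z)$ on other probes, and 0 elsewhere. Then
$$
h_{\gamma[a,y]}(z)=h_\gamma(az)+y\,h_\gamma(\dot az),\tag{6}
$$
and for $\gamma_0=(\pi_0,\alpha)$ the function $h_{\gamma_0}$ agrees with $h$ on probes.

Call $\pi$ *timed* if $h(u_\pi\,?\mathsf{timeout})\ne0$. Call it *kinked* if $h(u_\pi\dot\ell_iz)\ne h(u_\pi\dot e_iz)$ for some $i\in I^\circ$ and $z\in\Gamma^*$. Saturation decides this and provides a witness $(i,z)$ with $|z|<r$.

Fix one witness for each kinked class. Let $\theta_\pi(x)$ be the quotient $\Lambda/\kappa$ for this witness, computed with $h_{(\pi,x)}$ in place of $f_c$. It is a linear function of $x$.

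The *local probes* of $\pi$ are $\epsilon$, all $?i$ with $i\in I$, and, if $\pi$ is kinked with witness $(i,z)$, the four words $e_iz$, $\ell_iz$, $\dot e_iz$ and $\dot\ell_iz$. The adaptor compares $h(u_\pi z)$ with $f(u_\pi z)$ for all classes $\pi$ and their local probes $z$, and returns any difference as a counterexample. If there is none, then all values $h(u_\pi\,?i)$ are outputs, and $\pi_0$ is neither timed nor kinked.

The adaptor then submits the following MMAT $\mathcal H$.

- The states are the classes $\pi$, together with a copy $\bar\pi$ of each kinked class. The timer is on in $\pi$ iff $\pi$ is kinked or timed. It is on in $\bar\pi$ iff $\pi$ is timed.
- The registers are a vector $x$, with rate 0 and initial value $\alpha$, and a register $t$ that has rate 1, starts at 0 and is reset by every event.
- A kinked class $\pi$ has a silent timeout to $\bar\pi$, which leaves the registers unchanged. If $\pi$ is timed, it starts the timer with $x\beta-\theta_\pi(x)$.
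- A proper input $i$ leads from $\pi$ to $(\pi,x)[e_i,t]$, and from $\bar\pi$ to $(\pi,x)[\ell_i,t-x\beta]$. A non-silent timeout leads to $(\pi,x)[\mathsf{to},0]$. The output of event $i$ is $h(u_\pi\,?i)$.
- An event that leads to $(\pi',x')$ starts the timer with $\theta_{\pi'}(x')$ if $\pi'$ is kinked, and with $x'\beta$ if $\pi'$ is timed but not kinked.

All these updates are affine, and the construction takes polynomial time.

A timed counterexample does not say which of its inputs were early in $\mathcal M$ and which were late. There may be exponentially many possibilities, and the word may contain races. The next lemma deals with both problems.

**Lemma 7.** *From a timed word $w$ that belongs to exactly one of $\mathcal L(\mathcal H)$ and $\mathcal L(\mathcal M)$, the adaptor can compute in polynomial time a word $z$ with $h(z)\ne f(z)$ and $|z|\le|w|+r+1$.*

**Proof.** Say that a regular configuration $c$ *matches* $\gamma=(\pi,x)$ if $f_c$ and $h_\gamma$ agree on the local probes of $\pi$. In that case they have the same outputs, $x\beta=D(c)$, and $\pi$ is timed iff $T(c)<\infty$. If moreover $\pi$ is kinked, Lemma 3 shows that the state of $c$ is silent and that
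$$
0<\theta_\pi(x)=\theta(c)<T(c).\tag{7}
$$
Let $w_0$ be the longest prefix of $w$ that belongs to both languages. It is a proper prefix of $w$.

*Forward pass.* We perturb $w_0$, one event at a time, into a symbolic history. After $j$ events we have a configuration $c_j$ of $\mathcal M$ and a pair $\gamma_j=(\pi_j,x_j)$, both with entries in $\mathbb Q[\eta]$. The invariant is that setting $\eta=0$ gives the first $j$ delays of $w_0$, and turns $\gamma_j$ into the state and vector of $\mathcal H$ after these events.

Using Lemma 5, test whether $c_j$ matches $\gamma_j$, and stop if it does not. If it does, the timer values that $\mathcal H$ computes at this point of $w_0$ are limits of positive numbers. So the maximum in the semantics does not alter them.

If the next event of $w_0$ is a timeout, append a timeout with delay $T(c_j)$ and put $\gamma_{j+1}=\gamma_j[\mathsf{to},0]$.

Suppose instead that it is a proper input with delay $t$. Define an open interval $J$ by
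$$
J=\begin{cases}(0,T(c_j))&\text{if $\pi_j$ is not kinked,}\\ (0,\theta(c_j))&\text{if $\pi_j$ is kinked and $\mathcal H$ takes the input in $\pi_j$,}\\ (\theta(c_j),T(c_j))&\text{if $\mathcal H$ takes the input in $\bar\pi_j$.}\end{cases}
$$
This interval is nonempty and known to the adaptor. Its finite endpoints have degree at most $j$, and $t$ lies weakly between their values at $\eta=0$.

If $t\in J$, let $t'=t+\eta^{j+1}$. Otherwise let $t'$ be the point of $J$ at distance $\eta^{j+1}$ from the endpoint nearest to $t$. Then $t'\in J$, and $t'$ equals $t$ at $\eta=0$. Also $t'\ne\theta(c_j)$, because their degrees differ. So appending the input with delay $t'$ keeps the run of $\mathcal M$ generic. Obtain $\gamma_{j+1}$ by applying the letter that $\mathcal H$ uses on $w_0$, with offset $t'$ if it is early and $t'-x_j\beta$ if it is late. The invariant is preserved.

We claim that a mismatch occurs by the end of $w_0$. Suppose not. Letting $\eta$ tend to 0 gives a run of $\mathcal M$ with the history of $w_0$, since all conditions on runs are closed. Its final configuration has the same deadline and outputs as $\mathcal H$ has after $w_0$. By (A2), the same is true of the run that puts $w_0$ in $\mathcal L(\mathcal M)$.

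In neither machine does the output of a proper input change at the silent timeout. For $\mathcal M$ this follows from (A2), and for $\mathcal H$ from the construction. So the same events extend $w_0$ in both languages, which contradicts the choice of $w_0$.

*Backward pass.* Start at the first mismatch, with a local probe $z$ such that $f_{c_j}(z)\ne h_{\gamma_j}(z)$. If $j>0$, we find a probe of length at most $|z|+1$ that separates $c=c_{j-1}$ from $\gamma=\gamma_{j-1}$. Recall that $c$ matches $\gamma$.

Write $\gamma_j=\gamma[a,y]$. Compare $f_c$ with $h_\gamma$ on $az$ and on $\dot az$. If they differ on one of these words, it is the required probe. Otherwise (2) and (6) give
$$
f_{c[a,y]}(z)=h_{\gamma_j}(z)\ne f_{c_j}(z).
$$
Then the event is a proper input $i$, the state $q$ of $c$ is silent, and the input is early in one machine and late in the other. So (4) holds.

By (7), $\pi_{j-1}$ is not kinked. Lemma 6 provides $z'$ with $\kappa_q(i,z')\ne0$, whereas $h_\gamma(\dot\ell_iz')=h_\gamma(\dot e_iz')$. One of the probes $\dot\ell_iz'$ and $\dot e_iz'$ therefore separates $c$ from $\gamma$.

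After at most $|w|$ such steps we have a probe $z$ with $f(z)\ne h_{\gamma_0}(z)=h(z)$. Each step takes polynomial time by Lemmas 5 and 6. □

**Proof of Theorem 1.** Run the algorithm of Section 3.3 on $f$, answering its value queries by Lemma 5. For each hypothesis $h$, the adaptor either refutes $h$ while constructing $\mathcal H$, or submits $\mathcal H$. If the teacher accepts, we are done. Otherwise Lemma 7 refutes $h$.

Every counterexample passed on is correct and has length $O(s+r+m)$. By Lemma 2, the process ends after $O(n(d+1))$ timed equivalence queries. At every moment the time spent is at most a fixed polynomial $P(s,m)$, where $m$ is the size of the largest counterexample so far.

If no bound on the size is known, try $s=1,2,4,\ldots$. Abandon an attempt when one of its steps fails or its time exceeds $P(s,m)$. Any machine that the teacher accepts is correct, and the first attempt with a valid bound succeeds. The total time is polynomial.

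An attempt with an invalid bound might schedule a race. The assertion about races in the theorem is therefore to be read for a learner that is given a valid bound $s$. Without one, it holds from the first valid guess onward, and correctness does not depend on how earlier races are resolved. □

The proof also shows that $f_{\mathcal M}$ is a complete invariant of timed behavior.

**Corollary 1.** *Admissible MMATs $\mathcal M$ and $\mathcal N$ with the same inputs are equivalent iff $f_{\mathcal M}=f_{\mathcal N}$. Their equivalence is decidable in polynomial time.*

**Proof.** By Lemma 4, the language determines the function. Conversely, suppose that the functions are equal, and construct $\mathcal H$ from a weighted automaton for them. By Lemma 7, no timed word with rational delays separates $\mathcal H$ from either machine. This suffices because, for fixed inputs and outputs, each language is defined by a Boolean combination of rational linear inequalities in the delays. Finally, the automata of Lemma 2 can be constructed and compared in polynomial time [25]. □

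## 4. Limits of efficient learning

We assume in this section that there are *pseudorandom functions in NC¹*. These are keyed functions $F_K:\{0,1\}^N\to\{0,1\}$, computed by circuits of fan-in two and depth $O(\log N)$, that no probabilistic polynomial-time oracle algorithm distinguishes from a random function with non-negligible advantage. They exist under the decisional Diffie–Hellman assumption, and also if factoring Blum integers is hard [26].

A class of hypotheses is *efficiently evaluable* if membership of a timed word in the language of a hypothesis is decidable in polynomial time. For machines with several timers we use the model of [13]: a transition starts at most one timer, with a positive integer constant, and a timeout may restart only the timer that expired.

**Theorem 2.** *Suppose that pseudorandom functions exist in NC¹. Then none of the following classes can be learned in polynomial time from timed membership and equivalence queries, using any efficiently evaluable class of hypotheses:*

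- (a) *Mealy machines with two timers, no registers, no silent timeouts, and constants written in binary;*
- (b) *MMATs that satisfy (A1) and (A2);*
- (c) *MMATs that satisfy (A1) and (A3);*
- (d) *MMATs that satisfy (A2) and (A3) and have at most three consecutive silent timeouts.*

**Proof.** By Barrington's theorem [27], $F_K$ has a branching program of width five and polynomial length $k=k(N)\ge2$. Following [24], let its $j$-th instruction read from the $j$-th copy of the argument. With $L=kN$, we obtain a finite automaton with $O(L)$ states that computes a function $B_K:\{0,1\}^L\to\{0,1\}$ such that $B_K(x^k)=F_K(x)$.

For $b\in\{0,1\}^L$, let $X_1,\dots,X_k$ be the integers encoded by its blocks of length $N$, and put
$$
S(b)=\sum_{j=1}^{k-1}2^{Nj}(X_{j+1}-X_j)=\sum_{j=1}^La_jb_j .
$$
The integers $a_j$ have $O(L)$ bits and do not depend on $K$. Since $|X_{j+1}-X_j|<2^N$, we have $S(b)=0$ iff $b$ has the form $x^k$.

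For each class we construct a machine $\mathcal M_K$ of polynomial size, with proper inputs 0 and 1. It reads a string $b$, computes $B=B_K(b)$ in its finite control, and reveals $B$ when $S=S(b)$ is zero. Proper inputs produce no output. The machine will have two properties.

1. Timed membership queries can be answered in polynomial time with an oracle for $F_K$.
2. From $x$ one can compute, without $K$, timed words $w(x,0)$ and $w(x,1)$ of which exactly $w(x,F_K(x))$ belongs to $\mathcal L(\mathcal M_K)$.

These properties turn a learner into a distinguisher. Simulate the learner up to its time bound, using property 1. When it submits or returns a hypothesis, choose $N$ arguments $x$ on which the oracle has not yet been called. Call the oracle on them, and check the hypothesis on all $w(x,0)$ and $w(x,1)$. If one of these words is misclassified, use it as the counterexample. If none is, answer "pseudorandom". If no hypothesis ever passes, answer "random".

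With oracle $F_K$, the learner eventually produces a correct hypothesis, so some hypothesis passes. With a random oracle, each hypothesis passes with probability at most $2^{-N}$. This contradicts pseudorandomness. It remains to construct the machines.

*(a) Two timers.* Call the timers *step* and *end*, and let $A=1+\max_j|a_j|$. Measure time from the first input, which starts *step* with value 1. If *step* expires before a second input arrives, the machine enters a sink with both timers off. Otherwise the second input starts *end* with value $4AL+2$. So *end* is due in the interval $[4AL+2,\,4AL+3]$.

For $j\le L$, the $j$-th timeout of *step* takes the most recent input as $b_j$ and restarts *step* with $4(A+a_jb_j)$. The next timeout restarts it with 3, which opens the window
$$
[\,4AL+4S+1,\ 4AL+4S+4\,].
$$
Timer *end* expires in this window iff $S=0$. If it does, its output is $2+B$. All other timeouts have output 1. The machine enters the sink when *end* expires or the window closes.

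The timers do not depend on $K$, and $B$ is needed only when $b=x^k$. This gives property 1. For property 2, supply the bits of $x^k$ between successive timeouts.

*(b) Without positivity.* The machine reads $L$ inputs with its timer off. Two registers hold the partial sum of $S$ and its square. Their updates are affine, since $(S+a)^2=S^2+2aS+a^2$. One more input starts the timer with $1+B-2S^2$, and an observable timeout leads to a sink. The resulting delay is $1+B$ if $S=0$, and 0 otherwise. Both properties follow.

*(c) Without determinacy.* While reading $b$, the machine computes, for each $j\le L-N$, a register $J_j$ that equals 1 if $b_j=b_{j+N}$ and 0 otherwise. It does so by storing $b_j$, and replacing the stored value by its complement if $b_{j+N}=0$.

The machine then sets a register $Y:=B$ and passes through stages $j=1,\dots,L-N$. Each stage starts the timer with $1+Y$. Its timeout is silent and stops the timer. The next input ends the stage, setting $Y:=0$ if it precedes the timeout and $Y:=J_j$ otherwise. After the last stage, an observable timeout occurs after delay $1+Y$, and further inputs are ignored.

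If some $J_j$ is 0, stage $j$ erases all dependence on $B$, and nothing observed before it depends on $B$. This gives property 1. If all $J_j$ are 1, then a delay of $3/2$ complements $Y$ in each stage, so the last timeout reveals $B$. This gives property 2.

*(d) Without isolation.* This machine has an additional parameter $R\in\{1,\dots,2^N\}$. It computes $S^2$ as in (b), and then starts the timer with $1+3RS^2$. Three silent timeouts follow, one time unit apart, and the last of them stops the timer. A register $Y$, initially 0, has rates $0,B,-B,0$ in the four successive states. In any of these states, the next input starts the timer with $1+Y$, for an observable timeout, and further inputs are ignored. Since $Y$ is continuous and nonnegative, (A2) and (A3) hold.

If $S=0$, an input after delay 2 reveals $B$, whatever $R$ is. This gives property 2.

If $S\ne0$, the simulation answers a membership query as though $Y=0$. This is wrong only if the relevant delay lies in $(1+3RS^2,\,3+3RS^2)$, which happens for at most one $R$. The simulation does not use $R$ and answers polynomially many queries. So, for large $N$, all its answers are correct for some $R$. The learner's guarantee for that machine applies to the simulated interaction, which is all that the distinguisher needs. □

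## 5. Conclusion & future work

One timer remains efficiently learnable when its value is computed from arbitrarily many hidden registers, provided the machine is admissible. In contrast, a second timer with constant binary values already makes learning cryptographically hard.

The algorithm relies on exact timing. Its delays have polynomially many bits, but may be exponentially long or short, and we have not implemented it. An important next step is approximate learning under measurement noise, perhaps for machines whose updates are contractive.

Example 1 omits the lower and upper bounds that RFC 6298 [6] places on the timeout. The construction in Theorem 2(b) uses only a single truncation from below, so under the same assumption such bounds cannot be allowed in general. It would be useful to identify conditions under which a learner can steer the timeout into the range where no truncation occurs.

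Finally, our results leave open the case of machines that satisfy (A2) and (A3) and have at most two consecutive silent timeouts.
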